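\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\MaxCSP}{\textsc{Max CSP}}
\newcommand{\fpl}{f^{\mathsf{plane}}}
\newcommand{\fsym}{f^{\mathsf{sym}}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Inf}{Inf}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Elementary Inapproximability For Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of Austrin's results (2010) that maximizing a
  submodular function is Unique Games-hard within a factor $0.695$,
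  and within $709/960+\epsilon$ for symmetric functions.  The original
  proof relies on Mossel's correlation bound and on two functions
  found and checked by computer.  Ours uses two explicit formulas,
  Parseval's identity and the Cauchy--Schwarz inequality, and can be
  checked by hand.  The reduction is still deterministic and still
  produces sums of functions of constant arity.  The first constant
  improves to $0.692$.
\end{abstract}

\section{Introduction}

A function $f: 2^U \to \R^+$ on the subsets of a finite set $U$ is
called \emph{submodular} when
$$
f(S)+f(T) \ge f(S\cap T)+f(S\cup T) \qquad\text{for all } S,T\subseteq U,
$$
and \emph{symmetric} when it is invariant under taking complements.
The cut function of a graph has both properties.  We are interested in
how well the maximum of such a function can be approximated in
polynomial time.

For functions given by a value oracle the answer is $1/2$.  This
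factor is achieved by Buchbinder et al.~\cite{BFNS}, and Feige,
Mirrokni and Vondr\'ak \cite{FMV} showed that it cannot be beaten.
For explicitly given functions, \cite{FMV} proved NP-hardness within
$3/4+\epsilon$, and within $5/6+\epsilon$ under symmetry.  Austrin
\cite{Austrin} lowered these factors to $0.695$ and $709/960+\epsilon$
by a deterministic reduction from Unique Games \cite{Khot}.  His
instances are sums of submodular functions of constantly many elements
each.

Dobzinski and Vondr\'ak \cite{DV} later ruled out a factor
$1/2+\epsilon$ for succinctly represented functions, unless
$\mathrm{NP}=\mathrm{RP}$.  Their proof combines the symmetry gap
machinery \cite{Vondrak}, efficiently list-decodable codes, and the
hardness of Unique-SAT \cite{VV}.  The factor is optimal, but the
hardness is under randomized reductions, and evaluating the function
involves running a list decoder.  For deterministic reductions, and
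for sums of functions of constant arity, we know of no proof of
Austrin's bounds other than his own.

\subsection{Our Results}

We give self-contained proofs of both theorems of \cite{Austrin}, the
first with a slightly better constant.

\begin{theorem}
  \label{thm:main1}
  Submodular maximization is UG-hard to approximate within $0.692$,
  and hence within $0.695$.
\end{theorem}

\begin{theorem}
  \label{thm:main2}
  Symmetric submodular maximization is UG-hard to approximate within
  $709/960+\epsilon$, for any $\epsilon>0$.
\end{theorem}

The reductions are deterministic, and each hard instance is an average
of copies of one fixed function, of arity $13$ and $16$ respectively.
A recent preprint \cite{UGT} announces a proof of the Unique Games
Conjecture, which would turn both statements into NP-hardness results.
We do not use it.

\subsection{Our Approach}

We keep the plan of \cite{Austrin}, which builds on Austrin and Mossel
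\cite{AM}.  One looks for a submodular function whose mean under some
pairwise independent distribution is much larger than its mean under
every i.i.d.\ distribution, and then converts this gap into hardness.
The argument has three parts, and each becomes elementary.

For Theorem~\ref{thm:main1}, the function in \cite{Austrin} is the
solution of a linear program on $2^{15}$ variables, presented as a
table with $46$ rows.  We move from $\F_2$ to $\F_3$, where it is
enough to count the lines of the projective plane that meet a set.
Submodularity then comes down to the fact that two points lie on
exactly one line.

For Theorem~\ref{thm:main2} we use Austrin's own function, which he
tabulates and verifies by computer.  We observe that it is the cut
function of $K_{16}$ minus a function of the distance to a
Reed--Muller code, and this makes a short proof possible.  Related
modifications of a quadratic function of $|S|$ around prescribed sets
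appear in the oracle bound of \cite{FMV} and in the multi-peak
functions of \cite{DVpeak}.

For the conversion to hardness, \cite{Austrin} invokes a theorem of
Mossel \cite{Mossel} that rests on the invariance principle.  Our
distributions are defined by linear forms, so an induction with
Cauchy--Schwarz suffices, and even hypercontractivity is not needed.
The idea behind this step is due to Samorodnitsky and Trevisan
\cite{ST}, who bounded the norms of Gowers \cite{Gowers} by
influences; we give a direct version that skips the norms.  The
surrounding reduction is the usual one of Khot et al.~\cite{KKMO}, and
we prove its correctness in full.

\subsection{Organization}

Section~\ref{sect:notation} fixes notation and
Section~\ref{sect:hardness} states the general hardness theorem.  The
two functions are defined and shown to be submodular in
Section~\ref{sect:construction}, and their gaps are computed in
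Section~\ref{sect:concrete}.  Appendix~\ref{sect:proof} proves the
hardness theorem.

\section{Notation and Background}
\label{sect:notation}

We write $S+i$ for $S\cup\{i\}$.  The distance between two sets is the
size of their symmetric difference $S\oplus T$.

\subsection{Submodularity}

For distinct $i,j\notin S$, let
$$
\Delta_{ij}f(S) = f(S)-f(S+i)-f(S+j)+f(S+i+j).
$$
As is standard, $f$ is submodular exactly when all of these second
differences are at most $0$.

Given $f:2^{[k]}\to\R^+$, an instance of $\MaxCSP^+(f)$ is a list of
tuples $y\in U^k$.  The function to be maximized is the average over
the list
\begin{equation}
  \label{eq:F}
  F(S)=\E_y\, f(\{j : y_j\in S\}), \qquad S\subseteq U.
\end{equation}
The map $S\mapsto\{j:y_j\in S\}$ respects unions, intersections and
complements, even if $y$ has repeated entries.  Thus $F$ inherits
submodularity and symmetry from $f$.

\subsection{Probability}

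For $t\in[0,1]^k$, let $\tilde f(t)$ be the mean of $f$ on a random
set that contains each $j$ independently with probability $t_j$.  This
is a multilinear polynomial in $t$.  Put $s_p(f)=\tilde f(p,\dots,p)$.
The following observation is well known (see \cite{CCPV}).

\begin{lemma}
  \label{lemma:concave}
  If $f$ is submodular, then $s_p(f)$ is concave in $p$.  If $f$ is
  also symmetric, then $s_p(f)$ is largest at $p=1/2$.
\end{lemma}

\begin{proof}
  We have $\partial_i^2\tilde f=0$, and for $i\ne j$ the derivative
  $\partial_i\partial_j\tilde f$ is an average of values
  $\Delta_{ij}f(S)\le0$.  Summing over $i,j$ gives concavity.
  Symmetry gives $s_p(f)=s_{1-p}(f)$.
\end{proof}

\subsection{Unique Games}

A \emph{unique game} with $R$ labels is a bipartite graph in which
each edge $(u,v,\pi)$ has a left endpoint $u$, a right endpoint $v$
and a permutation $\pi$ of $[R]$.  A labeling $\ell$ of the vertices
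satisfies the edge if $\ell(v)=\pi(\ell(u))$.  The \emph{value} of the
game is the largest fraction of edges satisfied by a labeling.  A
problem is \emph{UG-hard} if, for some $\gamma>0$ and every fixed $R$,
the task of distinguishing value at least $1-\gamma$ from value at
most $\gamma$ reduces to it in deterministic polynomial time.

\section{Hardness from Pairwise Independent Linear Forms}
\label{sect:hardness}

Let $q$ be a prime.  Call $a_1,\dots,a_k\in\F_q^m$ \emph{pairwise
independent} if they are nonzero and none is a scalar multiple of
another.

\begin{definition}
  Given such vectors and $f:2^{[k]}\to\R^+$, the \emph{completeness}
  and \emph{soundness} of $f$ are
  $$
  c(f)=\E_{z\in\F_q^m} f(\{j : z\cdot a_j=0\}),
  \qquad
  s(f)=\max_{p\in[0,1]}s_p(f).
  $$
\end{definition}

\begin{theorem}
  \label{thm:hardness}
  Fix pairwise independent $a_1,\dots,a_k\in\F_q^m$, a function
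  $f:2^{[k]}\to\R^+$, and $\epsilon>0$.  The following two kinds of
  $\MaxCSP^+(f)$ instances $F$ are UG-hard to tell apart:
  \begin{description}
  \item[Yes:] $\max_S F(S)\ge c(f)-\epsilon$.
  \item[No:] $\max_S F(S)\le s(f)+\epsilon$.
  \end{description}
\end{theorem}

This is the linear case of Theorem~3.2 of \cite{Austrin}, including
the extension to biased marginals that is remarked on there.  We prove
it from scratch in Appendix~\ref{sect:proof}.  It leaves us with the
task of finding submodular functions for which $s(f)/c(f)$ is small.

\section{The Construction}
\label{sect:construction}

\subsection{The Asymmetric Case}

Let $a_1,\dots,a_{13}\in\F_3^3$ represent the points of the projective
plane over $\F_3$.  Its $13$ lines are the sets $\{j:z\cdot a_j=0\}$
with $z\ne0$.  Each line has four points and each point is on four
lines.  Any two points lie on exactly one line, and any two lines
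meet.

\begin{definition}
  For $S\subseteq[13]$, let $N(S)$ be the number of lines that meet
  $S$, and put
  $$
  \fpl(S)=\frac{N(S)-\mathbf 1[S\ne\emptyset]}{12}-\frac{|S|}{13}.
  $$
\end{definition}

\begin{lemma}
  \label{lemma:plane}
  The function $\fpl$ is nonnegative and submodular.
\end{lemma}

\begin{proof}
  The function vanishes on $\emptyset$ and on the whole plane.  For
  any other $S$, some line meets $S$ without being contained in it.
  Counting incidences gives $4N(S)>4|S|$, so $N(S)-1\ge|S|$ and
  $\fpl(S)\ge0$.

  Only the line $L$ through $i$ and $j$ contributes to $\Delta_{ij}N$.
  Hence
  \[
  12\,\Delta_{ij}\fpl(S)
  =-\mathbf 1[S\cap L=\emptyset]+\mathbf 1[S=\emptyset]\le0. \qedhere
  \]
\end{proof}

\subsection{Symmetric Functions}

Identify $[16]$ with $\F_2^4$, and use the vectors $(1,a)\in\F_2^5$
for $a\in\F_2^4$.  The $32$ choices of $z$ give the empty set, the
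whole space and the $30$ affine hyperplanes.  Call this family $\A$.
It is the first-order Reed--Muller code: it is closed under $\oplus$,
its members have even size, and distinct members are at distance at
least $8$.

Let $d(S)$ be the distance from $S$ to the nearest member of $\A$.  It
is constant on each coset $S\oplus\A$, and in particular $d(\overline
S)=d(S)$.  Since $d(S)\equiv|S|\pmod 2$, adding a point to $S$ changes
$d(S)$ by exactly $1$.

\begin{lemma}
  \label{lemma:six}
  Always $d(S)\le6$, and no two sets with $d=6$ are at distance $2$.
\end{lemma}

\begin{proof}
  For $b\in\F_2^4$ let $W_S(b)=\sum_a(-1)^{\mathbf 1[a\in S]+b\cdot
  a}$.  The distances from $S$ to $\{a:b\cdot a=0\}$ and to its
  complement are $8\pm W_S(b)/2$, so
  \begin{equation}
    \label{eq:walsh}
    d(S)=8-\tfrac12\max_b|W_S(b)|.
  \end{equation}
  By Parseval the average of $W_S(b)^2$ is $16$.  Thus $d(S)\le6$,
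  with equality only if every $W_S(b)$ is $\pm4$.  If $S$ and $T$ are
  at distance $2$, then $|W_S(b)-W_T(b)|\le4$ for all $b$.  So
  $d(S)=d(T)=6$ would force $W_S=W_T$ and hence $S=T$.
\end{proof}

\begin{definition}
  Let $(\phi(0),\dots,\phi(6))=(0,7,12,15,16,17,20)$, and put
  $$
  \fsym(S)=|S|\,(16-|S|)-\phi(d(S)).
  $$
\end{definition}

This is $64$ times the function called $\fsym_5$ in \cite{Austrin}.

\begin{lemma}
  \label{lemma:sym}
  The function $\fsym$ is symmetric, nonnegative and submodular.
\end{lemma}

\begin{proof}
  Symmetry is clear.  For nonnegativity we may therefore take
  $|S|\le8$, and then $\phi(d(S))\le7d(S)\le7|S|\le|S|(16-|S|)$.

  All second differences of $|S|(16-|S|)$ equal $-2$.  Writing
  $d_0,d_1,d_2,d_3$ for the values of $d$ on $S$, $S+i$, $S+j$,
  $S+i+j$, we must therefore show that
  \begin{equation}
    \label{eq:square}
    \phi(d_1)+\phi(d_2)-\phi(d_0)-\phi(d_3)\le2.
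  \end{equation}
  The increments of $\phi$ are $7,5,3,1,1,3$.  If $d_0\ne d_3$ or
  $d_1\ne d_2$, then one of these two pairs consists of $r-1$ and
  $r+1$ for some $r$, and the other consists of $r$ twice.  The left
  side of \eqref{eq:square} is then, up to sign, the difference of two
  consecutive increments, so it is at most $2$.

  Otherwise $d_0=d_3=r$ and $d_1=d_2=r\pm1$.  With the minus sign the
  left side is negative.  With the plus sign it is
  $2(\phi(r+1)-\phi(r))$, so it suffices to show that $r\in\{3,4\}$.
  Lemma~\ref{lemma:six}, applied to $S+i$ and $S+j$, gives $r\le4$.
  Let $A,B\in\A$ be nearest to $S$ and to $S+i+j$ respectively.  If
  $A=B$, then the distances from $A$ to $S+i$ and to $S+j$ sum to
  $2r$, although each is at least $r+1$.  So $A\ne B$, and
  $8\le|A\oplus B|\le r+2+r$ gives $r\ge3$.
\end{proof}

\section{Concrete Bounds}
\label{sect:concrete}

\subsection{Symmetric Functions}

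\begin{proof}[Proof of Theorem~\ref{thm:main2}]
  The function $\fsym$ is $64$ on the hyperplanes and $0$ on the other
  two members of $\A$, so $c(\fsym)=60$.  A uniformly random set $S$
  cuts half of the $120$ edges of $K_{16}$ on average, so
  Lemma~\ref{lemma:concave} gives $s(\fsym)=60-\E_S\phi(d(S))$.

  The distribution of $d(S)$ is classical, and we derive what we need.
  The code $\A$ has $2048$ cosets, half with even $d$ and half with
  odd $d$.  Distinct sets of size at most $3$ lie in distinct cosets,
  so $d=0,1,2,3$ on exactly $1,16,120,560$ cosets.  The other $448$
  odd cosets have $d=5$, and the other $903$ even cosets have $d\ge4$.

  At least $28$ of the latter have $d=6$.  Indeed, exactly
  $3\cdot3^2+1=28$ of the quadratic forms
  $Q(a)=\sum_{i<j}\lambda_{ij}a_ia_j$ on $\F_2^4$ satisfy
  $\lambda_{12}\lambda_{34}+\lambda_{13}\lambda_{24}+\lambda_{14}\lambda_{23}=1$.
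  No two differ by an affine function, so their supports lie in
  distinct cosets.  The condition says that the alternating matrix
  $(\lambda_{ij})$ has determinant $1$.  Hence for $h\ne0$ the affine
  function $a\mapsto Q(a)+Q(a+h)$ is nonconstant, and the support $S$
  of $Q$ satisfies
  $$
  W_S(b)^2=\sum_h(-1)^{b\cdot h}\sum_a(-1)^{Q(a)+Q(a+h)}=16
  $$
  for every $b$.  By \eqref{eq:walsh}, $d(S)=6$.  Altogether,
  $$
  s(\fsym)\le60-\frac{16\cdot7+120\cdot12+560\cdot15+875\cdot16+448\cdot17+28\cdot20}{2048}
  =\frac{709}{16}.
  $$
  Thus $s(\fsym)/c(\fsym)\le709/960$, and Lemma~\ref{lemma:sym} and
  Theorem~\ref{thm:hardness} finish the proof.
\end{proof}

\subsection{Asymmetric Functions}

\begin{proof}[Proof of Theorem~\ref{thm:main1}]
  A line meets all $13$ lines, so its value is $1-4/13$.  The whole
  plane, which arises from $z=0$, has value $0$.  Hence
  $c(\fpl)=\frac{26}{27}\cdot\frac9{13}=\frac23$.

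  If each point is left out independently with probability $t=1-p$,
  then
  $$
  s_p(\fpl)=\frac{13(1-t^4)-(1-t^{13})}{12}-(1-t)
  =t-\frac{13}{12}t^4+\frac1{12}t^{13}.
  $$
  This is concave in $t$ and has negative derivative at $t=2/3$, so
  its maximum is attained at some $t\le2/3$.  There the last term is
  below $0.0005$.  The sum of the first two terms is largest when
  $t^3=3/13<0.614^3$, where it equals $3t/4<0.4605$.  Thus
  $s(\fpl)<0.461$ and $s(\fpl)/c(\fpl)<0.6915$.  Now apply
  Lemma~\ref{lemma:plane} and Theorem~\ref{thm:hardness}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Austrin} P.~Austrin.  Improved inapproximability for
  submodular maximization.  arXiv:1004.3777, 2010.

\bibitem{AM} P.~Austrin and E.~Mossel.  Approximation resistant
  predicates from pairwise independence.  \emph{Computational
  Complexity}, 18(2), 2009.

\bibitem{BFNS} N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz.  A
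  tight linear time (1/2)-approximation for unconstrained submodular
  maximization.  \emph{SIAM J. Comput.}, 44(5), 2015.

\bibitem{CCPV} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak.
  Maximizing a monotone submodular function subject to a matroid
  constraint.  \emph{SIAM J. Comput.}, 40(6), 2011.

\bibitem{DV} S.~Dobzinski and J.~Vondr\'ak.  From query complexity to
  computational complexity.  In \emph{STOC}, pages 1107--1116, 2012.

\bibitem{DVpeak} S.~Dobzinski and J.~Vondr\'ak.  On the hardness of
  welfare maximization in combinatorial auctions with submodular
  valuations.  arXiv:1202.2792, 2012.

\bibitem{FMV} U.~Feige, V.~S. Mirrokni, and J.~Vondr\'ak.  Maximizing
  non-monotone submodular functions.  \emph{SIAM J. Comput.}, 40(4),
  2011.

\bibitem{Gowers} W.~T. Gowers.  A new proof of Szemer\'edi's theorem.
  \emph{Geom. Funct. Anal.}, 11(3), 2001.

\bibitem{Khot} S.~Khot.  On the power of unique 2-prover 1-round
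  games.  In \emph{STOC}, 2002.

\bibitem{KKMO} S.~Khot, G.~Kindler, E.~Mossel, and R.~O'Donnell.
  Optimal inapproximability results for MAX-CUT and other 2-variable
  CSPs?  \emph{SIAM J. Comput.}, 37(1), 2007.

\bibitem{Mossel} E.~Mossel.  Gaussian bounds for noise correlation of
  functions.  \emph{Geom. Funct. Anal.}, 19(6), 2010.

\bibitem{UGT} OpenAI.  The Unique Games Theorem.  Preprint,
  \url{https://github.com/openai/math}, September 2026.

\bibitem{ST} A.~Samorodnitsky and L.~Trevisan.  Gowers uniformity,
  influence of variables, and PCPs.  In \emph{STOC}, 2006.
  arXiv:math/0510264.

\bibitem{VV} L.~G. Valiant and V.~V. Vazirani.  NP is as easy as
  detecting unique solutions.  \emph{Theoret. Comput. Sci.}, 47, 1986.

\bibitem{Vondrak} J.~Vondr\'ak.  Symmetry and approximability of
  submodular maximization problems.  \emph{SIAM J. Comput.}, 42(1),
  2013.

\end{thebibliography}

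\appendix

\section{Proof of Theorem~\ref{thm:hardness}}
\label{sect:proof}

\subsection{Quasirandomness and a Correlation Bound}

Let $V=\F_q^R$ and let $\omega$ be a primitive $q$th root of unity.
Expand $g:V\to\R$ as $g(x)=\sum_{\alpha\in V}\hat
g(\alpha)\omega^{\alpha\cdot x}$.  The \emph{influence} of coordinate
$i$ is
$$
\Inf_i(g)=\frac12\E_{x\in V,\,t\in\F_q}\big(g(x)-g(x+te_i)\big)^2
=\sum_{\alpha:\,\alpha_i\ne0}|\hat g(\alpha)|^2,
$$
which is a convex function of $g$.  Call $g$ \emph{$\tau$-quasirandom}
if $|g|\le1$ and all its influences are at most $\tau$.

For $h\in V$ put $g^h(x)=g(x)g(x+h)$.  If $g$ is $\tau$-quasirandom,
then every $g^h$ is $4\tau$-quasirandom, because
$|g^h(x)-g^h(x')|\le|g(x)-g(x')|+|g(x+h)-g(x'+h)|$.  If in addition
$\E g=0$, then $|\hat g(\alpha)|^2\le\tau$ for all $\alpha$.  Since
$\E g^h=\sum_\alpha|\hat g(\alpha)|^2\omega^{\alpha\cdot h}$, Parseval
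then gives
\begin{equation}
  \label{eq:auto}
  \E_h\,(\E g^h)^2=\sum_\alpha|\hat g(\alpha)|^4\le\tau.
\end{equation}

Define $\delta_1(\tau)=0$ and
$\delta_k(\tau)=\delta_{k-1}(\tau)+2\big(\delta_{k-1}(4\tau)+\sqrt\tau\big)^{1/2}$.
These numbers increase with $k$, do not depend on $R$, and for fixed
$k$ tend to $0$ as $\tau\to0$.

\begin{lemma}
  \label{lemma:corr}
  Let $a_1,\dots,a_k\in\F_q^m$ be pairwise independent and let
  $g_1,\dots,g_k$ be $\tau$-quasirandom.  For a uniformly random
  matrix $X\in\F_q^{R\times m}$,
  $$
  \Big|\E_X\prod_{j=1}^k g_j(Xa_j)-\prod_{j=1}^k\E g_j\Big|\le\delta_k(\tau).
  $$
\end{lemma}

\begin{proof}
  We use induction on $k$.  The case $k=1$ holds because $Xa_1$ is
  uniform.  For $k\ge2$ write $g_k=\E g_k+2g$, where $g$ is
  $\tau$-quasirandom and has mean zero.  By induction, the constant
  part contributes $\prod_j\E g_j$ up to an error of
  $\delta_{k-1}(\tau)$.  It therefore suffices to show that, when $\E
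  g_k=0$, the quantity $\Lambda=\E_X\prod_jg_j(Xa_j)$ satisfies
  $\Lambda^2\le\delta_{k-1}(4\tau)+\sqrt\tau$.

  Choose $w\in\F_q^m$ with $w\cdot a_1=0$ and $w\cdot a_k=1$, and let
  $c_j=w\cdot a_j$.  For $h\in V$, replacing $X$ by $X+hw^{\mathsf T}$
  preserves its distribution and adds $c_jh$ to $Xa_j$.  Hence
  $$
  \Lambda=\E_X\Big[g_1(Xa_1)\,\E_h\prod_{j\ge2}g_j(Xa_j+c_jh)\Big].
  $$
  Apply Cauchy--Schwarz in $X$, and then absorb the shift $h'$ into
  $X$:
  $$
  \Lambda^2\le\E_{X,h,h'}\prod_{j\ge2}g_j(Xa_j+c_jh')\,g_j(Xa_j+c_jh)
  =\E_h\E_X\prod_{j\ge2}g_j^{c_jh}(Xa_j).
  $$
  For each $h$, the $k-1$ functions on the right are
  $4\tau$-quasirandom.  By induction, and since $c_k=1$, the inner
  expectation is at most $\delta_{k-1}(4\tau)+|\E g_k^h|$.  Finally
  $\E_h|\E g_k^h|\le\sqrt\tau$ by \eqref{eq:auto}.
\end{proof}

\subsection{The Reduction}

Scale $f$ to take values in $[0,1]$, and assume that $\epsilon<1$ is
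rational.  Write $\tilde f(t)=\sum_{J\subseteq[k]}b_J\prod_{j\in
J}t_j$ and choose $\tau\in(0,1)$ with
$\delta_k(\tau)\sum_J|b_J|\le\epsilon/2$.  Put $\eta=\epsilon/(2k)$
and $\gamma=\epsilon\eta\tau/2$.

Given a unique game with $R$ labels, let the ground set $U$ consist of
the pairs $(v,x)$ with $v$ a right vertex and $x\in V$.  Permutations
act on $V$ by $(\pi x)_{\pi(i)}=x_i$.  Define $F$ by \eqref{eq:F},
with the following distribution of tuples $y$.
\begin{itemize}
\item Let $u$ be the left endpoint of a uniformly random edge.  Choose
  $k$ edges $(u,v_j,\pi_j)$ at $u$, uniformly and independently.
\item Choose $X\in\F_q^{R\times m}$ uniformly.  Choose
  $\xi_1,\dots,\xi_k\in V$, where independently each coordinate is
  uniform with probability $\eta$ and is $0$ otherwise.
\item Let $y_j=(v_j,\ \pi_j(Xa_j)+\xi_j)$ for $j\in[k]$.
\end{itemize}
For fixed $R$ the number $M$ of outcomes is polynomial, so we can
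enumerate them.  To obtain an unweighted list, repeat an outcome of
probability $\rho$ exactly $\lceil\rho M/\epsilon\rceil$ times.  This
changes each value of $F$ by at most $\epsilon$, which is harmless
since $\epsilon$ is arbitrary.

\paragraph{Completeness.}
Suppose that $\ell$ satisfies at least a $1-\gamma$ fraction of the
edges, and let $S=\{(v,x):x_{\ell(v)}=0\}$.  Each of the $k$ chosen
edges is uniformly distributed.  So, except with probability at most
$k(\gamma+\eta)\le\epsilon$, all of them are satisfied and
$(\xi_j)_{\ell(v_j)}=0$ for all $j$.  In that event
$\{j:y_j\in S\}=\{j:z\cdot a_j=0\}$, where $z$ is row $\ell(u)$ of
$X$.  This row is uniform and independent of the event, so
$F(S)\ge c(f)-\epsilon$.

\paragraph{Soundness.}
Suppose that the game has value at most $\gamma$, and let $S\subseteq
U$.  For right vertices $v$ and left vertices $u$ define
$$
g_v(x)=\Pr_\xi[(v,x+\xi)\in S],
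\qquad
g_u(x)=\E_{(u,v,\pi)}g_v(\pi x),
$$
where $\xi$ is distributed like $\xi_1$ and the second average is over
the edges at $u$.  Given $u$ and $X$, the events $y_j\in S$ are
independent and have probabilities $g_u(Xa_j)$.  Thus
$$
F(S)=\E_u\E_X\tilde f\big(g_u(Xa_1),\dots,g_u(Xa_k)\big).
$$
If $g_u$ is $\tau$-quasirandom with mean $p$, then
Lemma~\ref{lemma:corr}, applied to each monomial of $\tilde f$, bounds
the inner expectation by $s_p(f)+\epsilon/2$.  Hence
$F(S)\le s(f)+\epsilon/2+\beta$, where $\beta$ is the probability that
$g_u$ is not $\tau$-quasirandom.  We bound $\beta$ by constructing a
labeling.

Give each such $u$ a label $\ell(u)$ with $\Inf_{\ell(u)}(g_u)>\tau$,
and label the other left vertices arbitrarily.  For the right
vertices, note that averaging over $\xi$ multiplies the Fourier
coefficient at an $\alpha$ with $r$ nonzero entries by $(1-\eta)^r$.
By Parseval,
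$$
\sum_i\Inf_i(g_v)\le\max_{r\ge0}\,r(1-\eta)^{2r}\le1/\eta.
$$
We can therefore label $v$ at random so that each $i$ is chosen with
probability at least $\eta\Inf_i(g_v)$.  If $g_u$ is not
$\tau$-quasirandom, then by convexity the expected fraction of
satisfied edges at $u$ is at least
$$
\eta\E_{(u,v,\pi)}\Inf_{\pi(\ell(u))}(g_v)\ge\eta\Inf_{\ell(u)}(g_u)>\eta\tau.
$$
It follows that $\beta\eta\tau\le\gamma$, that is,
$\beta\le\epsilon/2$.  Therefore $F(S)\le s(f)+\epsilon$. \qed

\end{document}
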